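# Which propensity-weighted treatment effects can a regression estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a linear propensity score, least squares estimates a variance-weighted treatment effect. Under linear odds, an interacted regression estimates the effect on the treated. What else is on this list? We take a binary treatment and unrestricted outcomes, allow any finite set of regressors and any contrast computed from the Gram matrix, and require exact equality in the population. Let effects be weighted by a positive analytic function $h$ of the propensity score. Some regression estimates this effect throughout some assignment model with a free slope if and only if the plane curve $p\mapsto(h(p)/p,\ h(p)/(1-p))$ has a polynomial parametrization. The estimand then dictates the model: if the propensity scores are analytic, they must follow a linear index model with one particular rational link. No other function of finitely many moments does better. The average treatment effect is attainable only in stratified models with finitely many known offsets. Finally, let strata of fixed size each draw an unknown score from an analytic model containing the constants, with continuous covariates and unrestricted outcomes. For bounded continuous $h$, the effect is identified at some stratum size exactly when the model is a linear probability model and $h$ is $p(1-p)$ times a polynomial.

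## 1. Introduction

A researcher who defends a regression by appeal to as-if random treatment has made two choices, often without stating them. One is a model for treatment assignment. The other is a weighting of heterogeneous effects. Chen (2025) shows how to recover both from a given specification, and calls them its *implicit design* and *implicit estimand*.

Few such pairs are known. A linear propensity score goes with variance weights (Angrist, 1998). Linear odds go with the effect on the treated (Kline, 2011). Discrete strata go with the average treatment effect (ATE). Critics object that these estimands are by-products of the estimator and urge researchers to choose the target first (Mogstad and Torgovitsky, 2024). Whether regression can accommodate that advice cannot be settled one specification at a time, since the next set of regressors might succeed where the last one failed.

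This paper therefore considers all specifications at once. It asks:

(Q1) Which estimands can some regression recover when the design is unknown?

(Q2) For each of them, which models of assignment allow it?

(Q3) Would a different kind of estimator recover more?

Our estimands weight each unit by a positive function $h$ of its propensity score, as in Li *et al.* (2018). Our main interest is in models with a *free slope*. Informally, these are models in which knowing the propensity score at one covariate value leaves infinitely many smooth possibilities nearby.

Two observations drive the answers. First, to estimate the $h$-weighted effect, a regression must weight a unit with score $p$ in proportion to $h(p)/p$ if it is treated and to $-h(p)/(1-p)$ if it is not. The pair of magnitudes must therefore stay on a plane curve determined by $h$, while also staying in the span of the regressors. Second, this is an algebraic restriction on finitely many coefficients. A free slope supplies infinitely many solutions, so there are arbitrarily large complex ones. Magnifying these near a point leaves polynomials, whatever the original regressors were. The answers follow.

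(A1) For analytic $h$, a regression can handle some model with a free slope if and only if the curve has a polynomial parametrization (Theorem 2.2).

(A2) Each such $h$ has its own rational link function. Among models of analytic propensity scores on a connected open set, exactly the subsets of linear index models with this link are compatible with $h$ (Theorem 2.2).

(A3) No function of finitely many moments recovers more than regression does (Theorem 2.1). When designs differ across strata of fixed size, no estimator of any kind does, provided that weights and designs are analytic and covariates are continuous (Theorem 4.1).

These results give something to each side of the debate. The critics are right that the limitation is structural. No specification estimates the ATE, or the local average treatment effect, outside stratified models with known offsets. No specification estimates any positively weighted effect throughout a logit or probit model with a continuous covariate. But the estimands that regression does deliver have a rationale. Among analytic weights, those attainable with a number of regressors linear in the number of continuous covariates are exactly the effects of multiplying everyone's odds of treatment by a constant. In the small-strata setting, if the model includes pure randomization, both a linear probability model and a weight divisible by $p(1-p)$ are necessary for identification.

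The closest earlier results fix the form of the specification. Robins *et al.* (2007) and Chattopadhyay and Zubizarreta (2023) connect regression to inverse propensity scores that are linear in the regressors. The latter observe that the two arms then impose conflicting requirements. Chen (2025, Proposition C.11; Proposition E.3 in the 2026 revision) rules out the ATE for regressors linear in the covariates under linear propensity scores. Blandhol *et al.* (2025) and Zhao *et al.* (2025) give necessary conditions for additive and interacted two-stage least squares, respectively. Han and Ding (2026) show that regression imputation recovers the ATE when the odds and their reciprocal lie in the span of the regressors, and they study growing spans. We determine when a span condition of this kind can hold throughout a model, for any regressors. To our knowledge, no such classification was available. The magnification argument adapts an idea familiar from Zalcman (1975) and is related to the constructions of rational curves by Mori (1979) and Jelonek (1993).

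Section 2 states the classification. Section 3 applies it. Section 4 treats small strata, and Section 5 concludes. Proofs are in the appendix.

## 2. Implicit estimands and weight curves

Covariates take values in a set $\mathcal X$. A *population* is a finite list of units $(x,y(0),y(1))$ with positive shares summing to one. A *design* is a function $\pi:\mathcal X\to(0,1)$. A unit receives $W=1$ with probability $\pi(x)$ and reveals $Y=y(W)$. The symbol $\mathbb E$ averages over units and treatment.

A *model* $\mathcal M$ is any set of designs. We call $\mathcal M$ *analytic* if $\mathcal X$ is a connected open subset of $\mathbb R^d$ and every design in $\mathcal M$ is real analytic. A *weight* is a function $h:(0,1)\to(0,\infty)$. Its estimand is

$$\tau_h=\frac{\mathbb E[h(\pi(x))\,(y(1)-y(0))]}{\mathbb E[h(\pi(x))]}.$$

### 2.1. Leading examples and core intuition

Regress $Y$ on $z(x,W)$, with Gram matrix $G=\mathbb E[zz']$, and take a contrast $\Lambda$ of the coefficients. The result is $\mathbb E[\rho(x,W)Y]$, where $\rho=\Lambda G^{-1}z$ is the *potential weight* of Chen (2025). It equals $\tau_h$ for all outcomes exactly when $(\rho(x,1),-\rho(x,0))=\gamma(\pi(x))/\mathbb E[h(\pi(x))]$ for every unit, where

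$$\gamma(p)=\left(\frac{h(p)}{p},\ \frac{h(p)}{1-p}\right).$$

We call $\gamma$ the *weight curve*. A point $(u,v)$ on it determines the propensity score $v/(u+v)$ and the weight $uv/(u+v)$. The familiar estimands have the following curves.

| Estimand | $h(p)$ | Weight curve |
|---|---|---|
| Variance-weighted effect | $p(1-p)$ | $u+v=1$ |
| Effect on the treated | $p$ | $u=1$ |
| Effect on the untreated | $1-p$ | $v=1$ |
| ATE | $1$ | $(u-1)(v-1)=1$ |

The first three curves are lines. Linear functions of $x$ can move along a line at any speed, so one specification serves a whole family of designs.

The last curve is a hyperbola. With the regressors $1,e^{x},e^{-x}$ in each arm, a regression can move along it, and so can estimate the ATE under logit designs with slope one. Another slope needs other regressors. The question is whether some cleverer finite list handles infinitely many slopes together.

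Suppose it did. The magnification argument would produce nonconstant *polynomials* $u,v$ with $(u-1)(v-1)=1$, and there are none. Our main theorem says that this is the only obstruction, for every analytic weight.

### 2.2. Main results

**Definition 2.1** (Procedures)**.** A *regression* consists of regressors $z:\mathcal X\times\{0,1\}\to\mathbb R^K$ and a contrast $\Lambda(G)$ in the row space of $G$. Its value is $\Lambda(G)\beta$, where $G\beta=\mathbb E[zY]$. A *moment procedure* has value $\psi(\mathbb E[T(x,W,Y)])$, for an arbitrary function $T$ with finitely many real components and an arbitrary function $\psi$. A procedure *estimates $\tau_h$ on $\mathcal M$* if its value is $\tau_h$ for every population and every $\pi\in\mathcal M$.

Letting $\Lambda$ depend on $G$ covers the common practice of centering covariates at their overall or treated mean. Every regression is a moment procedure. So are weighted least squares with known weights, and ridge or lasso with fixed regressors and penalty.

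Write $u_\pi=h(\pi)/\pi$ and $v_\pi=h(\pi)/(1-\pi)$, viewed as functions on $\mathcal X$. The first result needs no regularity.

**Theorem 2.1.** *For any weight $h$ and model $\mathcal M$, the following are equivalent:*

1. *Some regression estimates $\tau_h$ on $\mathcal M$.*
2. *Some moment procedure estimates $\tau_h$ on $\mathcal M$.*
3. *The families $\{u_\pi:\pi\in\mathcal M\}$ and $\{v_\pi:\pi\in\mathcal M\}$ have finite-dimensional spans.*

*If either span has dimension above $K$, there is an $\epsilon>0$, depending only on $(h,\mathcal M,K)$, with the following property. Every moment procedure in which at most $K$ moments involve $Y$ errs by at least $\epsilon$ for some design in $\mathcal M$ and some population with binary outcomes.*

When these conditions hold, we call $\tau_h$ *regression-estimable on $\mathcal M$*. The regression in the proof fits each arm separately and evaluates the fitted difference at the $h$-weighted mean of the regressors. The real work is to decide when condition 3 can hold.

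**Definition 2.2** (Free slope)**.** A model has a *free slope* if there are a path $\xi:(-1,1)\to\mathcal X$ and designs $\pi_1,\pi_2,\ldots\in\mathcal M$ such that the functions $\pi_j\circ\xi$ are infinitely differentiable, agree at $0$, and have pairwise distinct Taylor series there.

The model $F(\alpha+\beta x)$ has a free slope whenever $x$ ranges over an interval, $(\alpha,\beta)$ ranges over an open set, and $F$ is smooth with $F'\neq0$. An analytic model has a free slope as soon as infinitely many of its designs agree at one point. To see this, take countably many of them and a generic line through the point.

**Definition 2.3** (Polynomially generated weights)**.** A weight $h$ is *polynomially generated* if there are real polynomials $u,v$ and an analytic function $\sigma:(0,1)\to\mathbb R$ with

$$\gamma(p)=\big(u(\sigma(p)),\ v(\sigma(p))\big)\quad\text{for all }p\in(0,1).\tag{2.1}$$

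The representation is *reduced* if $s$ is a rational function of $u(s)$ and $v(s)$.

Lemma A.3 shows that such a weight has a reduced representation, which is unique up to an affine change of $s$. We always use it. The *degree* of the weight curve is $\max(\deg u,\deg v)$, and the *link* of $h$ is

$$F(s)=\frac{v(s)}{u(s)+v(s)},\qquad s\in I=\sigma((0,1)).$$

By (2.1), $F$ is the inverse of $\sigma$. An *index model with link $F$* is a set of the form

$$\{x\mapsto F(\phi(x)'\beta):\ \beta\in\mathbb R^L,\ \phi(x)'\beta\in I\text{ for all }x\},$$

for some known $\phi:\mathcal X\to\mathbb R^L$.

**Theorem 2.2** (Classification)**.** *Let $h$ be an analytic weight.*

1. *The estimand $\tau_h$ is regression-estimable on some model with a free slope if and only if $h$ is polynomially generated.*
2. *Let $h$ be polynomially generated with link $F$. Then $\tau_h$ is regression-estimable on every index model with link $F$. Conversely, every analytic model on which $\tau_h$ is regression-estimable is contained in an index model with link $F$.*

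Nothing is assumed about the regressors. They may be splines, indicators, exponentials, or any other functions. The polynomials and the rational link are conclusions.

### 2.3. Discussion

Theorem 2.2 tells a researcher who has chosen $h$ what to do. Draw the weight curve. If it has no polynomial parametrization, no fixed specification is exact on any model with a free slope. If it has one, then the assumption to defend is that $\sigma(\pi(x))$ is linear in known functions of $x$. For analytic models, no choice of regressors avoids that assumption. In particular, the linear score of Angrist (1998) and the linear odds of Kline (2011) are required by their estimands, however the regression is specified.

These are exact population statements about a fixed, finite set of moments. They do not prevent a growing set of regressors from approximating $\tau_h$, as in Han and Ding (2026). Nor do they cover estimators that first fit the score and then reweight the data by a nonlinear function of the fit. Both routes rely on learning the design from many units. Section 4 studies a setting where this is impossible.

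## 3. Theoretical applications and examples

### 3.1. The smallest regressions

The degree of the weight curve governs how large a regression must be.

**Corollary 3.1.** *Let $h$ be polynomially generated, with a weight curve of degree $n$.*

1. *On the index model with $\phi(x)=(1,x')'$, where $x$ ranges over a bounded open subset of $\mathbb R^d$, a regression that estimates $\tau_h$ needs at least $\binom{d+n}{n}$ regressors.*
2. *Up to scale, the weights with $n=1$ are exactly*
$$h_\delta(p)=\frac{p(1-p)}{1-p+\delta p}\quad(0\le\delta<\infty),\qquad h_\infty(p)=1-p.$$
3. *Let $0<\delta<\infty$, and suppose that $\pi_\delta=\delta\pi/(1-\pi+\delta\pi)$ is linear in $\phi$. Then $\tau_{h_\delta}$ is the coefficient on $W$ in the regression of $Y$ on $(W,\phi)$ that gives weight $\delta$ to treated observations and weight one to the others.*

The cases $\delta=0,1,\infty$ are the three lines in Section 2.1. The two endpoints are covered by the regression of Kline (2011) and its mirror image.

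The whole family has a policy meaning. The design $\pi_\delta$ multiplies everyone's odds of treatment by $\delta$, which is the incremental intervention of Kennedy (2019). Since $\pi_\delta-\pi=(\delta-1)h_\delta(\pi)$, the estimand $\tau_{h_\delta}$ is the effect of that intervention per unit change in the treated share. Variance weighting is its limit as $\delta\to1$ (see Zhou and Opacic, 2022). Corollary 3.1 shows that every other polynomially generated weight needs at least quadratically many regressors.

The classification is also easy to apply to other families.

**Corollary 3.2.** *For real $a,b\ge0$, the weight $p^a(1-p)^b$ is polynomially generated if and only if either $(a,b)\in\{(1,0),(0,1)\}$, or $a,b\geq1$ are rational and at least one of them is an integer.*

For example, $p^{3/2}(1-p)$ is attainable when $\sqrt\pi$ is linear. No model with a free slope allows the weight $\sqrt{p(1-p)}$.

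### 3.2. When does a regression estimate the ATE?

For the ATE we can drop every smoothness assumption and list all compatible models.

**Theorem 3.3.** *Let $\mathcal X$ and $\mathcal M$ be arbitrary. The ATE is regression-estimable on $\mathcal M$ if and only if there are a finite partition $\mathcal X_1,\ldots,\mathcal X_r$ of $\mathcal X$ and a finite set $\mathcal F$ of functions such that every $\pi\in\mathcal M$ satisfies*

$$\log\frac{\pi(x)}{1-\pi(x)}=f(x)+\sum_{k=1}^r\alpha_k\mathbf 1\{x\in\mathcal X_k\}\tag{3.1}$$

*for some $f\in\mathcal F$ and some real $\alpha_1,\ldots,\alpha_r$.*

Thus the researcher may be ignorant of the level of the odds in each of finitely many strata. How the odds vary within a stratum must be known in advance, up to finitely many candidates.

The theorem also restricts instrumental variables. Let $W$ be an instrument for a treatment $D$. Suppose a function of finitely many moments of $(x,W,D,Y)$, such as any two-stage least squares estimand, equals the local average treatment effect whenever the assumptions of Imbens and Angrist (1994) hold given $x$. When $D=W$ it is a moment procedure for the ATE. The model for the instrument must therefore satisfy (3.1).

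The obstruction persists with more treatments. Let a design now be a vector $(\pi_0(x),\ldots,\pi_J(x))$ of positive probabilities. Let $\tau_h$ collect the $h$-weighted contrasts of arms $1,\ldots,J$ with arm $0$, with one regression contrast for each. Definition 2.2 applies unchanged.

**Proposition 3.4.** *For every $J\ge1$, the vector of ATEs is not estimated by any moment procedure on any model with a free slope. In contrast, for $h=(\sum_w1/\pi_w)^{-1}$, the vector $\tau_h$ is regression-estimable on the model*

$$\pi_w(x)\propto\frac1{\phi(x)'\beta_w},\qquad \phi(x)'\beta_w>0,\qquad\sum_{w=0}^J\phi(x)'\beta_w=1.$$

This $h$ is the generalized overlap weight of Li and Li (2019); see also Goldsmith-Pinkham *et al.* (2024). On this model, one regression compares all arms on a common population without contamination. For $J=1$ the model is the linear probability model.

### 3.3. Logit and probit designs

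A researcher might insist on a logit model and accept whatever positive weights a regression produces. This does not help.

Say that a moment procedure *detects effects* on $\mathcal M$ if two conditions hold for every design in $\mathcal M$. Its value is zero when all individual effects are zero. Its value is nonzero when all effects are nonnegative and some are positive. Any average of effects with strictly positive weights has this property, whether or not the weights are a function of the score.

**Proposition 3.5.** *Let $F$ be an analytic function from an open interval to $(0,1)$, and let $\mathcal X\subset\mathbb R$ be infinite. Suppose that $\mathcal M$ contains $x\mapsto F(\alpha+\beta x)$ for a fixed $\alpha$ and all $\beta$ near zero. If some moment procedure detects effects on $\mathcal M$, then $F$ is a rational function.*

A bounded rational function has equal limits at $\pm\infty$. The proposition therefore excludes every distribution function that is analytic on $\mathbb R$, including the logit, probit, and complementary log-log links.

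## 4. Designs that vary across small strata

Assignment rules may differ across villages, schools, or firms, with few units observed in each. The design then cannot be learned, and the restrictions above become restrictions on identification.

Let $\mathcal M$ be an analytic model. A stratum has $m$ units, covariates $\mathbf x=(x_1,\ldots,x_m)$, its own design $\pi\in\mathcal M$, and potential outcomes $y_i(\cdot)$. Given all of these, the treatments $W_i$ are independent with probabilities $\pi(x_i)$. Fix a distribution $Q$ for $\mathbf x$ that has a Lebesgue density on $\mathcal X^m$.

A *population of strata* is any joint distribution of $(\mathbf x,\pi,y_1(\cdot),\ldots,y_m(\cdot))$ in which $\mathbf x\sim Q$, outcomes are bounded, and $\pi$ takes finitely many values. The last condition only avoids questions of measurability. Outcomes may depend on the design and on the covariates of the whole stratum. The target is

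$$\tau_h=\frac{\mathbb E\big[\sum_ih(\pi(x_i))(y_i(1)-y_i(0))\big]}{\mathbb E\big[\sum_ih(\pi(x_i))\big]}.$$

It is *identified for $(m,Q)$* if it is determined by the distribution of $(x_i,W_i,Y_i)_{i\le m}$. Otherwise, no estimator is consistent for every population as the number of sampled strata grows.

**Theorem 4.1.** *Let $\mathcal M$ be an analytic model and let $h$ be a bounded continuous weight.*

1. *If $h$ is analytic and $\tau_h$ is identified for some $(m,Q)$, then $\tau_h$ is regression-estimable on $\mathcal M$.*
2. *Suppose that $\mathcal M$ contains all constant designs. Then $\tau_h$ is identified for some $(m,Q)$ if and only if $\mathcal M$ spans a space of finite dimension $L$ and $h(p)=p(1-p)r(p)$ for a polynomial $r$.*
3. *When the conditions in part 2 hold, $\tau_h$ is identified for every $(m,Q)$ with $m\ge L+\deg r+1$. If $\mathcal M$ has nonempty interior in its span, it is identified for no smaller $m$.*

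A model with finite-dimensional span is a linear probability model, $\pi=\phi'\beta$. Within such a model, variance weighting needs the smallest strata. Its identifying formula is a leave-one-out version of the usual regression. If $\hat\pi_{-i}$ is the least squares prediction of $W_i$ from the other units in the stratum, the numerator and denominator of $\tau_h$ are obtained by averaging

$$\mathbb E\Big[\sum_i(W_i-\hat\pi_{-i})Y_i\,\Big|\,\mathbf x\Big]\quad\text{and}\quad\mathbb E\Big[\sum_i(W_i-\hat\pi_{-i})W_i\,\Big|\,\mathbf x\Big].$$

Several ingredients here are known. It is classical that binomial mixtures identify only averages of polynomials in the success probability. The span argument is in the spirit of Bonhomme (2012). Hoshino (2026) *assumes* a linear mean model within clusters and finds the cluster sizes that identify polynomial moments of its coefficients; part 3 uses the same count. What is new is part 1 and the necessity of the linear model in part 2.

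## 5. Conclusion

For binary treatments, analytic weights, and analytic models with a free slope, the pairs of estimands and designs available to regression now have a complete description. Each estimand is generated by two polynomials $u$ and $v$. Its weight is $uv/(u+v)$, and its design is an index model with link $v/(u+v)$. The well-known pairs have degree one, and the ATE is absent from the list.

For several treatments we have ruled out the ATE and exhibited one attainable weight, but we have not classified all weights. Lemma A.2 applies in any dimension, so for an analytic weight a free slope forces a complex polynomial curve through a point of the corresponding weight surface. When this is sufficient remains open.

## Appendix A. Proofs

We use four standard facts. For (F1), which follows from Noether normalization, and for (F2), see Eisenbud (1995, Chapter 13).

- **(F1)** A bounded algebraic subset of $\mathbb C^N$ is finite.
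- **(F2)** Let $B$ be an integral domain that is finitely generated as an algebra over a field. Its integral closure in its fraction field is a finitely generated $B$-module.
- **(F3)** (Lüroth) Every subfield of $\mathbb C(s)$ that strictly contains $\mathbb C$ equals $\mathbb C(w)$ for some rational function $w$.
- **(F4)** A real analytic function on a connected open set that vanishes on a set of positive measure is zero. In particular, these functions form an integral domain.

### A.1. Proof of Theorem 2.1

We prove the theorem for any number of arms. Write $u_w^\pi=h(\pi)/\pi_w$.

**Lemma A.1.** *Theorem 2.1 holds for $J+1$ arms, with the families $\{u^\pi_w:\pi\in\mathcal M\}$, $w=0,\ldots,J$, in condition 3.*

*Proof.* Condition 1 implies condition 2 by definition.

*The error bound, and hence $2\Rightarrow3$.* Suppose the span for arm $w$ has dimension above $K$. Choose designs $\pi^1,\ldots,\pi^{K+1}$ and points $x_1,\ldots,x_{K+1}$ for which the matrix $M_{jl}=u_w^{\pi^j}(x_l)$ is invertible. Let $c>0$ be the minimum of $\max_j|(Ma)_j|$ over unit vectors $a$. Let $\eta=\frac12\min_{j,l}\pi^j_w(x_l)$.

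Suppose at most $K$ components of $T$ involve $Y$. Then some unit vector $a\in\mathbb R^{K+1}$ satisfies

$$\sum_la_l\,[T(x_l,w,1)-T(x_l,w,0)]=0.$$

Pick $j$ with $|(Ma)_j|\ge c$ and use the design $\pi^j$. Consider two populations in which $x$ is uniform on the chosen points. All potential outcomes are zero except $y(w)$. At $x_l$, it equals one for a share $\frac12\pm\eta a_l/\pi^j_w(x_l)$ of units and zero for the rest.

The display shows that $\mathbb E[T]$ is the same in both populations. A contrast involving arm $w$ differs between them by

$$\frac{2\eta\,|(Ma)_j|}{\sum_lh(\pi^j(x_l))}\ \ge\ \frac{2\eta c}{\max_{j'}\sum_lh(\pi^{j'}(x_l))}.$$

The procedure errs by at least half of this amount in one of them.

*$3\Rightarrow1$.* Let $U$ be a finite-dimensional space containing $1$ and all $u^\pi_w$. Let $q$ be a basis for the span of the products of two elements of $U$. Regress $Y$ on $(\mathbf 1\{W=w\}q(x))_{w=0}^J$, with coefficients $\beta_w$.

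Since $u_w^\pi$ is in the span of $q$, the normal equations give $\mathbb E[\pi_wu^\pi_w(y(w)-q'\beta_w)]=0$. Hence

$$\frac{\mathbb E[h(\pi)y(w)]}{\mathbb E[h(\pi)]}=\bar q'\beta_w,\qquad\bar q=\frac{\mathbb E[h(\pi)q]}{\mathbb E[h(\pi)]}.$$

The contrasts $\bar q'(\beta_w-\beta_0)$ therefore equal $\tau_h$ at every solution of the normal equations. In particular, they are given by vectors in the row space of $G$. It remains to show that $G$ determines $\bar q$.

Suppose that a second population, with design $\tilde\pi\in\mathcal M$ and expectation $\tilde{\mathbb E}$, has the same Gram matrix. Abbreviate $u_w=u^\pi_w$ and $\tilde u_w=u_w^{\tilde\pi}$, and put $d_w=\tilde u_wu_0-\tilde u_0u_w$. The variable

$$\big(\mathbf 1\{W=w\}\tilde u_w-\mathbf 1\{W=0\}\tilde u_0\big)\,d_w$$

has mean zero under $\tilde{\mathbb E}$. Its mean is a fixed linear combination of entries of the Gram matrix, so it has mean zero under $\mathbb E$ as well. That is,

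$$\mathbb E\left[\frac{h(\pi)\,d_w^2}{u_wu_0}\right]=0.$$

Thus every $d_w$ vanishes on the first population. This gives $\tilde\pi=\pi$ there, and so $\tilde u_0=u_0$ there. Using equality of the Gram matrices again,

$$\tilde{\mathbb E}[h(\tilde\pi)q]=\tilde{\mathbb E}[\mathbf 1\{W=0\}\tilde u_0q]=\mathbb E[\mathbf 1\{W=0\}\tilde u_0q]=\mathbb E[h(\pi)q].$$

The span of $q$ contains $1$, so the denominators of $\bar q$ agree too. □

### A.2. Proof of Theorem 2.2

The first lemma is the magnification argument.

**Lemma A.2.** *Let $g$ be holomorphic near $z_0\in\mathbb C^r$. Let $E$ be a finite-dimensional complex space of formal power series in $t$ with zero constant term. Suppose that infinitely many $f\in E^r$ satisfy the formal identity $g(z_0+f(t))=0$. Then there is a nonzero vector $q$ of complex polynomials with $q(0)=0$ and $g(z_0+q(t))=0$ for all $t$ near zero.*

*Proof.* By Gaussian elimination, $E$ has a basis

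$$e_j(t)=t^{k_j}+\text{higher-order terms},\qquad1\le k_1<\cdots<k_N.$$

Write $f=\sum_jc_je_j$ with $c_j\in\mathbb C^r$. The coefficient of $t^l$ in $g(z_0+f(t))$ is a polynomial in the coefficients of $t,\ldots,t^l$ in $f$. So the vectors $c=(c_1,\ldots,c_N)$ that solve the identity form an algebraic set. This set is infinite. By (F1) it contains a sequence $c^{(n)}$ whose norms tend to infinity.

Choose $\epsilon_n>0$ with $\max_j\|c_j^{(n)}\|\epsilon_n^{k_j}=1$. Then $\epsilon_n\to0$. Along a subsequence, $c_j^{(n)}\epsilon_n^{k_j}\to b_j$ for each $j$, and the $b_j$ are not all zero. Also $\epsilon_n^{-k_j}e_j(\epsilon_nt)\to t^{k_j}$ coefficient by coefficient. Therefore

$$f^{(n)}(\epsilon_nt)\ \longrightarrow\ q(t)=\sum_jb_jt^{k_j}$$

coefficient by coefficient. The limit is nonzero because the $k_j$ are distinct.

Each series $f^{(n)}(\epsilon_nt)$ solves the formal identity. Every coefficient of that identity is continuous in finitely many coefficients of the series, so $q$ solves it too. Finally, $g(z_0+q(t))$ is holomorphic near zero with zero Taylor series, so it vanishes there. □

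The second lemma turns a local complex parametrization into a global real one.

**Lemma A.3.** *Let $h$ be analytic, and extend $\gamma$ holomorphically to a connected complex neighborhood $D$ of $(0,1)$. Let $u,v$ be complex polynomials, not both constant, and put $F=v/(u+v)$. Suppose that $(u,v)(s_0)=\gamma(p_0)$ for some $s_0\in\mathbb C$ and $p_0\in(0,1)$, and that $(u,v)=\gamma\circ F$ near $s_0$. Then $h$ has a reduced representation (2.1). It is unique up to an affine change of $s$.*

Any representation (2.1) satisfies the hypothesis, so the lemma applies to every polynomially generated weight.

*Proof. Reduction.* By (F3), $\mathbb C(u,v)=\mathbb C(w)$, so $(u,v)=(\tilde u,\tilde v)\circ w$ for rational $\tilde u,\tilde v$. After a Möbius transformation, we may assume $w(\infty)=\infty$.

One of $u,v$ is nonconstant, say $u$, and then $\tilde u(\infty)=\infty$. A finite pole of $w$ would be a pole of $u$, so $w$ is a polynomial. It maps $\mathbb C$ onto $\mathbb C$, so $\tilde u,\tilde v$ have no finite poles and are polynomials. Since $w$ is an open map, they satisfy the hypothesis at $w(s_0)$. We may thus assume that

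$$s\,R_2(u(s),v(s))=R_1(u(s),v(s)),\qquad R_2(u(s),v(s))\not\equiv0,\tag{A.1}$$

for some complex polynomials $R_1,R_2$.

*Continuation.* The function $F$ is nonconstant, since otherwise $(u,v)=\gamma\circ F$ would be constant. Also $R_2\circ\gamma\not\equiv0$. Define the meromorphic function $\sigma=(R_1\circ\gamma)/(R_2\circ\gamma)$ on $D$.

Near $s_0$ we have $\sigma(F(s))=s$. Since $F$ is open, $(u,v)\circ\sigma=\gamma$ near $p_0$, and hence on all of $D$. A pole of $\sigma$ would be a pole of $\gamma$, so $\sigma$ is holomorphic. It is nonconstant because $\gamma$ is injective on $(0,1)$.

*Uniqueness.* Take two triples $(u_k,v_k,\sigma_k)$, $k=1,2$, possibly complex, that satisfy (2.1) and an identity of the form (A.1). The identity for the second triple expresses $\sigma_2$ rationally in $\gamma=(u_1,v_1)\circ\sigma_1$. Thus $\sigma_2=A\circ\sigma_1$ for a rational function $A$.

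Since $\sigma_1$ takes infinitely many values, $(u_2,v_2)\circ A=(u_1,v_1)$. Hence $A$ has no finite pole and is a polynomial. By symmetry it has a polynomial inverse, so it is affine.

*Reality.* The curve $\gamma$ is real on $(0,1)$, so the complex conjugate of our triple is another such triple. By uniqueness, $\overline{\sigma(p)}=a\sigma(p)+b$ on $(0,1)$ for constants $a,b$. The solutions of $\bar s=as+b$ form a proper real affine subspace of $\mathbb C$. It contains more than one point, so it is a line.

An affine change of $s$ moves this line to $\mathbb R$. Then $\sigma$ is real. The polynomials $u,v$ are real on an interval, so they have real coefficients. Taking real or imaginary parts of the coefficients in (A.1) makes $R_1,R_2$ real as well. □

The third lemma recovers the linear index.

**Lemma A.4.** *Let $(u,v,\sigma)$ be a reduced representation of $h$, and let $\mathcal M$ be an analytic model. If the functions $u_\pi,v_\pi$ have finite-dimensional span, then so do the functions $\sigma\circ\pi$.*

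*Proof.* Let $\mathcal O$ be the ring of analytic functions on $\mathcal X$, which is an integral domain by (F4). Let $U\subset\mathcal O$ be the span of $1$ and all $u_\pi,v_\pi$. Let $\mathbb K$ be the field that $U$ generates over $\mathbb R$.

For an indeterminate $t$, let $B\subset\mathcal O[t]$ be the $\mathbb R$-algebra generated by $\{ft:f\in U\}$. It is a finitely generated integral domain that contains $t$, and its fraction field is $\mathbb K(t)$. The coefficient of $t^0$ in any element of $B$ is a real number.

Fix $\pi\in\mathcal M$ and put $s=\sigma\circ\pi\in\mathcal O$. Then $s\in\mathbb K$. This is clear if $s$ is constant. Otherwise $s$ takes infinitely many values, so $R_2(u_\pi,v_\pi)\ne0$ in $\mathcal O$, and (A.1) applies.

A multiple of $u$ or $v$ is a monic polynomial $P(\zeta)=\zeta^n+\sum_{k<n}a_k\zeta^k$ with $n\ge1$. Since $P(s)\in U$, the equation

$$(st)^n+\sum_{k<n}a_kt^{n-k}(st)^k-(P(s)t)\,t^{n-1}=0$$

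shows that $st$ is integral over $B$.

Thus all the elements $(\sigma\circ\pi)t$ lie in the integral closure of $B$. By (F2), and because $B$ is Noetherian, the $B$-module they generate is generated by finitely many of them, say $s_1t,\ldots,s_Nt$. Any other one satisfies $st=\sum_jb_js_jt$ in $\mathcal O[t]$ for some $b_j\in B$. Comparing coefficients of $t$ writes $s$ as a real linear combination of $s_1,\ldots,s_N$. □

*Proof of Theorem 2.2.* We start with part 2. On an index model with link $F$, we have $u_\pi=u(\phi'\beta)$ and $v_\pi=v(\phi'\beta)$. These are polynomials of bounded degree in $\phi$, so Theorem 2.1 applies. For the converse, Theorem 2.1 and Lemma A.4 give a finite basis $\phi$ for a space containing every $\sigma\circ\pi$. Each design in $\mathcal M$ is then $F(\sigma\circ\pi)=F(\phi'\beta)$ for some $\beta$.

For sufficiency in part 1, take the index model with $\mathcal X=(-1,1)$ and $\phi(x)=(1,x)'$. It has a free slope, because $F\circ\sigma$ is the identity and so $F'\ne0$ on $I$.

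For necessity, take $\xi$ and $\pi_1,\pi_2,\ldots$ from Definition 2.2, with common value $p_0$. Let $f_j$ be the Taylor series of $\gamma(\pi_j(\xi(t)))-\gamma(p_0)$. By Theorem 2.1, the components of all the $f_j$ lie in one finite-dimensional space. The $f_j$ are pairwise distinct, because $\pi=v_\pi/(u_\pi+v_\pi)$. Each satisfies $g(\gamma(p_0)+f_j)=0$, where

$$g(u,v)=\frac{uv}{u+v}-h\Big(\frac v{u+v}\Big).$$

Lemma A.2 gives complex polynomials $(u,v)=\gamma(p_0)+q$, not both constant, with $g(u,v)=0$ near zero. With $F=v/(u+v)$, this says $Fu=(1-F)v=h(F)$, which is $(u,v)=\gamma\circ F$. Lemma A.3 completes the proof. □

### A.3. Proofs for Section 3

*Proof of Corollary 3.1.* For part 1, say $\deg u=n$. The admissible coefficients $(\beta_0,\beta)$ contain an open set, and $u(\beta_0+\beta'x)$ is a polynomial in them. So the span of the $u_\pi$ contains every coefficient of this polynomial. The terms of total degree $n$ in $(\beta_0,\beta)$ supply all monomials in $x$ of degree at most $n$. The last statement of Theorem 2.1 gives the bound.

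For part 2, $n=1$ implies that $\gamma$ lies on a line. The line misses the origin, because $v/u=p/(1-p)$ is not constant. Writing it as $au+bv=1$ gives

$$h(p)=\frac{p(1-p)}{a(1-p)+bp}.$$

This is positive and finite on $(0,1)$ exactly when $a,b\ge0$ are not both zero. Conversely, for such $a,b$, take $\sigma$ to be a nonconstant coordinate of $\gamma$. Both coordinates are affine in it.

For part 3, let $\kappa=\delta W+1-W$. Then $\mathbb E[\kappa(W-\pi_\delta)\mid x]=0$, so $W-\pi_\delta$ is the residual from the weighted projection of $W$ on $\phi$. The coefficient on $W$ is therefore

$$\frac{\mathbb E[\kappa(W-\pi_\delta)Y]}{\mathbb E[\kappa(W-\pi_\delta)W]}.$$

This equals $\tau_{h_\delta}$, because $\delta\pi(1-\pi_\delta)=(1-\pi)\pi_\delta=\delta h_\delta(\pi)$. □

*Proof of Corollary 3.2.* Suppose (2.1) holds. On $I$ we have $u=F^{a-1}(1-F)^b$ and $v=F^a(1-F)^{b-1}$. Logarithmic differentiation turns these into identities between rational functions. Taking residues at any point of the Riemann sphere gives

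$$\operatorname{ord}u=(a-1)\operatorname{ord}F+b\operatorname{ord}(1-F),\qquad\operatorname{ord}v=a\operatorname{ord}F+(b-1)\operatorname{ord}(1-F).$$

The nonconstant rational function $F$ takes each of the values $0,1,\infty$. If $a<1$, then $u$ has a pole wherever $F=0$. If $b<1$, then $v$ has a pole wherever $F=1$. If $a+b>1$, both have a pole wherever $F=\infty$. Polynomials have poles at only one point, so at most one of these three inequalities holds. This leaves $(1,0)$, $(0,1)$, and $a,b\ge1$.

In the last case $F$ has no finite pole, so it is a polynomial, say of degree $e$. Orders are integers, so $a$ is rational and its denominator divides the multiplicity of every zero of $F$. The same holds for $b$ and $1-F$. If neither $a$ nor $b$ is an integer, all these zeros are multiple. Then $F'$ has at least $e/2+e/2$ zeros counted with multiplicity, although its degree is $e-1$.

Conversely, Corollary 3.1 covers $(1,0)$ and $(0,1)$. If $b\ge1$ is an integer and $a=j/k\ge1$, take $\sigma(p)=p^{1/k}$, $u=s^{j-k}(1-s^k)^b$ and $v=s^j(1-s^k)^{b-1}$. The other case is symmetric. □

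The next proof gives directly a special case of the finiteness of units modulo constants (Rosenlicht, 1957).

*Proof of Theorem 3.3.* Let $o=\pi/(1-\pi)$. For the ATE, $u_\pi=1+1/o$ and $v_\pi=1+o$. By Theorem 2.1, the ATE is regression-estimable exactly when one finite-dimensional space contains $o$ and $1/o$ for every design. Under (3.1), the span of the functions $e^{\pm f}\mathbf 1\{x\in\mathcal X_k\}$ is such a space.

Conversely, let $\phi:\mathcal X\to\mathbb R^N$ be a basis of such a space. Let $Z_1,\ldots,Z_r$ be the irreducible components of the Zariski closure of $\phi(\mathcal X)$ in $\mathbb C^N$. Assign $x$ to $\mathcal X_k$ if $k$ is the first index with $\phi(x)\in Z_k$. For each design there are linear forms $\ell,\ell'$ with $o=\ell\circ\phi$ and $1/o=\ell'\circ\phi$. Then $\ell\ell'=1$ on $\phi(\mathcal X)$, and hence on every $Z_k$.

Fix $k$, and let $V$ be the space of restrictions of complex linear forms to $Z_k$. Multiplication defines a linear map $\mu$ from $V\otimes V$ to the coordinate ring of $Z_k$, which is an integral domain. The set

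$$S=\{A\in V\otimes V:\ \operatorname{rank}A\le1,\ \mu(A)=1\}$$

is algebraic. If it were unbounded, a subsequence of $A_n/\|A_n\|$ with $A_n\in S$ and $\|A_n\|\to\infty$ would converge to a tensor of rank one in the kernel of $\mu$. Two nonzero elements of an integral domain would then have product zero. So $S$ is bounded, and it is finite by (F1).

The tensor $\ell\otimes\ell'\in S$ determines $\ell$ on $Z_k$ up to a scalar. Hence the designs fall into finitely many classes within which the odds are proportional on every $\mathcal X_k$. Let $\mathcal F$ consist of the log odds of one design from each class. □

*Proof of Proposition 3.4.* Suppose the ATEs are estimated on a model with a free slope. By Lemma A.1, the functions $1/\pi_w$ have finite-dimensional span. Apply Lemma A.2 to their Taylor series along $\xi$, as in the proof of Theorem 2.2, with $g(u)=\sum_w1/u_w-1$. It gives complex polynomials $u_0,\ldots,u_J$, not all constant, with $u_w(0)>0$ and $\sum_w1/u_w\equiv1$.

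Letting the argument tend to infinity shows that the reciprocals of the constant polynomials sum to one. The remaining reciprocals then sum to zero identically. This is impossible, because they are all positive at zero.

For the second statement, $h(\pi)/\pi_w=\phi'\beta_w$ on the given model, and Lemma A.1 applies. □

*Proof of Proposition 3.5.* Let $D_w(x)=T(x,w,1)-T(x,w,0)$. For a given design, put $N(x)=\pi(x)D_1(x)+(1-\pi(x))D_0(x)$. We first claim that

$$D_1(x_*)\notin\operatorname{span}\{N(x):x\in\mathcal X\}\quad\text{for every }x_*\in\mathcal X.\tag{A.2}$$

Otherwise $\pi(x_*)D_1(x_*)=\sum_la_lN(x_l)$ for finitely many distinct points, which we may take to include $x_*$. Let $x$ be uniform on these points. At each point, let $(y(0),y(1))$ equal $(0,0)$ or $(1,1)$ with equal shares.

For small $\eta>0$, form two populations from this one. In the first, move a share $\eta$ of the units at $x_*$ from $(0,0)$ to $(0,1)$. In the second, move a signed share $\eta a_l$ of the units at each $x_l$ from $(0,0)$ to $(1,1)$. The two populations have the same moments. The first has some positive effects and no negative ones, and the second has no effects. This contradicts detection and proves (A.2).

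Now let $O=F/(1-F)$ and $n_x(\beta)=O(\alpha+\beta x)D_1(x)+D_0(x)$, which is a positive multiple of $N(x)$. Choose $\beta_*$ at which $\operatorname{span}\{n_x(\beta):x\in\mathcal X\}$ has maximal dimension. Choose finitely many $x$ that give a basis there. By maximality they also give a basis for all nearby $\beta$.

Cramer's rule, with denominators cleared, gives vectors $c^l(\beta)$ that are analytic on the whole interval of slopes and form a basis of the orthogonal complement for $\beta$ near $\beta_*$. By analyticity, $c^l(\beta)'n_x(\beta)=0$ for all $\beta$ and $x$. By (A.2), for each $x$ there is an $l$ with $c^l(\beta_*)'D_1(x)\ne0$.

Let $E$ be the complex span of the Taylor series at zero of the coordinates of the $c^l$. We have shown that, for each $x\in\mathcal X$, the formal equation

$$A(\beta)\,O(\alpha+\beta x)+B(\beta)=0\tag{A.3}$$

has a nonzero solution $(A,B)\in E^2$. Equating powers of $\beta$ makes (A.3) a linear system in $2\dim E$ unknowns whose coefficients are polynomials in $x$. Its maximal minors vanish at infinitely many $x$, so they vanish identically. Thus (A.3) has a nonzero solution $(A_n,B_n)$ at $x=n$ for every positive integer $n$.

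Substituting $\beta=t/n$ gives $A_n(t/n)O(\alpha+t)+B_n(t/n)=0$. Expand $A_n$ and $B_n$ in a basis $e_j=\beta^{k_j}+\cdots$ of $E$ with distinct $k_j\ge0$, with coefficients $a_{nj}$ and $b_{nj}$. Rescale the solution so that the largest of the numbers $|a_{nj}|n^{-k_j}$ and $|b_{nj}|n^{-k_j}$ is one.

As in Lemma A.2, a subsequence converges coefficient by coefficient to polynomials $A,B$, not both zero, with $A(t)O(\alpha+t)+B(t)=0$. Then $A\neq0$, so $O$ and $F$ are rational. □

### A.4. Proof of Theorem 4.1

*Step 1: a necessary condition.* Call $\mathbf x$ *good* if both $\pi\mapsto u_\pi(x_1)$ and $\pi\mapsto v_\pi(x_1)$, as functions on $\mathcal M$, lie in the span of

$$\pi\mapsto\prod_{j\in S}\pi(x_j),\qquad S\subset\{2,\ldots,m\}.\tag{A.4}$$

We show that identification makes $Q$-almost every $\mathbf x$ good. We treat $u_\pi$; the argument for $v_\pi$ exchanges the arms.

Let $\mathcal M_0$ be a countable subset of $\mathcal M$ that is dense for locally uniform convergence. For a finite list $\pi^1,\ldots,\pi^N$ in $\mathcal M_0$, project the vector $(u_{\pi^k}(x_1))_{k\le N}$ on the vectors obtained by evaluating (A.4) on the list. Call the residual $a(\mathbf x)\in\mathbb R^N$. It is a Borel function of $\mathbf x$.

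The span condition holds at $\mathbf x$ if and only if $a(\mathbf x)=0$ for every list. For the "if" direction, note that the coefficient vectors that work for growing lists form a decreasing sequence of nonempty affine subspaces of $\mathbb R^{2^{m-1}}$. The sequence stabilizes. So one vector works on $\mathcal M_0$, and by continuity of $h$ it works on $\mathcal M$. In particular, the good set is Borel.

If the condition fails with positive probability, then $Q(a\neq0)>0$ for one of the countably many lists. Draw the design uniformly from this list, independently of $\mathbf x$. Set all potential outcomes to zero except $y_1(1)\in\{0,1\}$, and let

$$\mathrm P(y_1(1)=1\mid\mathbf x,\pi^k)=\frac12\pm\eta(\mathbf x)\frac{a_k(\mathbf x)}{\pi^k(x_1)},\qquad\eta(\mathbf x)=\frac{\min_k\pi^k(x_1)}{2(1+\|a(\mathbf x)\|)}.$$

The two signs give two populations of strata with the same distribution of covariates and treatments. The probability of any value of $(W_2,\ldots,W_m)$, as a function of the design, is in the span of (A.4). It is therefore orthogonal to $a$. Hence the two populations generate the same distribution of the data.

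Their values of $\tau_h$ have the same denominator. Their numerators differ by

$$\frac2N\,\mathbb E\Big[\eta\sum_ka_ku_{\pi^k}(x_1)\Big]=\frac2N\,\mathbb E\big[\eta\|a\|^2\big]>0.$$

So $\tau_h$ is not identified.

*Step 2: part 1.* Under identification, the good set has positive Lebesgue measure. By Fubini's theorem there are $x_2,\ldots,x_m$ such that $\mathbf x$ is good for all $x_1$ in a set $A$ of positive measure. For $x_1\in A$,

$$u_\pi(x_1)=\sum_Sc_S(x_1)\prod_{j\in S}\pi(x_j),$$

where the $c_S$ do not depend on $\pi$. So the restrictions of the $u_\pi$ to $A$ span a space of dimension at most $2^{m-1}$. When $h$ is analytic the $u_\pi$ are analytic, and restriction to $A$ is injective on their span by (F4). The same holds for the $v_\pi$. Theorem 2.1 gives part 1.

*Step 3: necessity in part 2.* Evaluate the span condition at one good $\mathbf x$ on the constant designs. It shows that $h(p)/p$ and $h(p)/(1-p)$ are polynomials. Hence $h(p)=p(1-p)r(p)$ for a polynomial $r$.

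In particular $h$ is analytic, so Step 2 applies. The representation

$$u(s)=(1-s)r(s),\qquad v(s)=s\,r(s),\qquad\sigma(p)=p$$

is reduced, because $s=v/(u+v)$. By Lemma A.4, $\mathcal M$ has finite-dimensional span.

*Step 4: sufficiency.* Let $\phi:\mathcal X\to\mathbb R^L$ be a basis of the span of $\mathcal M$. Write $\pi(x_j)=\ell_j(\beta)=\phi(x_j)'\beta$. By (F4), for almost every $\mathbf x$, any $L$ or fewer of the linear forms $\ell_j$ are independent. Fix such an $\mathbf x$. Put $k=\deg r+1=\deg u=\deg v$, and suppose $m\ge L+k$.

For $1\le e\le k$, take any $L+e-1$ of the forms. We claim that their products over subsets of size $e$ form a basis of the homogeneous polynomials of degree $e$ in $\beta$ (compare Chung and Yao, 1977). There are $\binom{L+e-1}{e}$ products, which is the dimension of that space. For each subset, the $L-1$ forms outside it have a common nonzero root. At this root, the product over that subset is nonzero and all the other products vanish. So the products are independent, which proves the claim.

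Since $m-1\ge L+k-1$, the polynomials $u(\ell_i)$ and $v(\ell_i)$ are linear combinations of products of distinct forms $\ell_j$ with $j\ne i$, including the empty product. Choose the coefficients of least norm, which are Borel in $\mathbf x$. Replace each $\ell_j$ by $W_j$, and call the resulting statistics $\hat u_i$ and $\hat v_i$.

Given the stratum's covariates, design, and potential outcomes, these statistics are independent of $W_i$ and have means $u(\pi(x_i))$ and $v(\pi(x_i))$. Put $\hat\rho_i=W_i\hat u_i-(1-W_i)\hat v_i$. The conditional means of $\hat\rho_iY_i$ and $\hat\rho_iW_i$ are then

$$h(\pi(x_i))\,(y_i(1)-y_i(0))\qquad\text{and}\qquad h(\pi(x_i)).$$

Sum over $i$, take expectations given $\mathbf x$, and integrate with respect to $Q$. This recovers the numerator and the denominator of $\tau_h$ from the distribution of the data. When $r=1$, one may use $\hat v_i=\hat\pi_{-i}$ and $\hat u_i=1-\hat\pi_{-i}$, which gives the formula in Section 4.

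*Step 5: sharpness.* Suppose that $\mathcal M$ has nonempty interior in its span and that $m\le L+k-1$. Take $\mathbf x$ as in Step 4. If it were good, the span condition would be a polynomial identity in $\beta$. Its part of degree $k$ would write $\ell_1^k$ as a linear combination of products of $k$ distinct forms among $\ell_2,\ldots,\ell_m$.

Choose $\beta$ at which $\min(L-1,m-1)$ of these forms vanish and $\ell_1$ does not. At most $k-1$ of $\ell_2,\ldots,\ell_m$ are nonzero there, so every such product vanishes. This is a contradiction. Almost no $\mathbf x$ is good, and by Step 1, $\tau_h$ is not identified. □
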